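\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}

\title{Constant Regret with High Confidence:\\ A Sharp Entropy Bound for Gaussian Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{APS11} showed that a $K$-armed bandit algorithm that may fail with
probability $\delta$ can keep its total regret over an infinite horizon at
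$O(\sum_i \Delta_i^{-1}\log(K/(\Delta_i\delta)))$, where the $\Delta_i$ are the
gaps. We determine how far this bound can be lowered when the means lie in
$(0,1)$ and the best arm is unique. Let $W=\sum_i\Delta_i^{-1}$, let $H$ be the
entropy of the shares that the dyadic scales of the gaps contribute to $W$, and
let $\Psi=W(\log(1/\delta)+H)$.

For unit-variance Gaussian rewards, consider any algorithm that has sublinear
regret with probability $1-\delta$ on all problems. We prove that on each
problem, with the arms labelled at random, its total regret is at least
$(2-o(1))\Psi$ with probability $1-o(1)$. The limit is $\delta\to0$, uniformly in
$K$ and the gaps.

For independent $1$-sub-Gaussian rewards and any $\eps>0$, we give an index
policy whose total regret is at most
$(2+\eps)\Psi+O_\eps(W+\Dmin^{-1}\log(\log(e/\Dmin)/\delta))$ with probability
$1-\delta$. The iterated logarithm disappears if the policy is tuned to the
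smallest gap $\Dmin$. We conclude that on every Gaussian problem the best
median total regret, for the worst labelling and with such tuning allowed, is
$(2+o(1))\Psi$.
\end{abstract}

\section{Introduction}

In a multi-armed bandit problem a learner repeatedly plays one of $K$ arms. A
play of arm $i$ costs the gap $\Delta_i$ between the best mean reward and the
mean of arm $i$, and the accumulated cost is the regret. For unit-variance
Gaussian rewards, \citet{LR85} showed that the optimal expected regret after $T$
rounds grows like $\sum_i(2/\Delta_i)\log T$. Here and below, sums of this kind
run over the suboptimal arms.

\citet{APS11} observed that the growth can be stopped if the learner accepts a
probability $\delta$ of failure. They equipped the UCB algorithm of
\citet{ACF02} with confidence intervals that hold at all times simultaneously.
With probability $1-\delta$, the regret of the resulting algorithm,
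UCB($\delta$), never exceeds
\begin{equation}\label{eq:aps}
\sum_i\left(3\Delta_i+\frac{16}{\Delta_i}\log\frac{2K}{\Delta_i\delta}\right).
\end{equation}
We ask for the smallest quantity that can take the place of \eqref{eq:aps}.

Two improvements are known. The analysis of lil'UCB by \citet{JMNB14}, with each
play weighted by its gap, gives
\begin{equation}\label{eq:lil}
O\left(\sum_i\frac1{\Delta_i}\log\frac{\log(e/\Delta_i)}{\delta}\right).
\end{equation}
If instead the problem is held fixed while $\delta\to0$, the regret needed to
settle on the best arm is the Lai--Robbins constant times $\log(1/\delta)$; see
\citet{YTJ24} and also \citet{DNCP19}. Neither result gives the right dependence
on the problem. We will see that \eqref{eq:lil} can be too large, and
$\sum_i(2/\Delta_i)\log(1/\delta)$ too small, by unbounded factors.

Group the arms by the dyadic scale of their gaps. Let $k(i)$ be the scale of arm
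$i$, and let $p_k$ be the fraction of $\sum_i1/\Delta_i$ that comes from scale
$k$. We show that the right quantity is
\begin{equation}\label{eq:main}
2\Psi=\sum_i\frac{2}{\Delta_i}\log\frac{1}{p_{k(i)}\,\delta}\,.
\end{equation}
All our results assume means in $(0,1)$ and a unique best arm. For unit-variance
Gaussian rewards and randomly labelled arms, Theorem~\ref{thm:lower} shows that
\eqref{eq:main} is a lower bound on every problem, up to a factor that tends to
one as $\delta\to0$, uniformly over problems. It applies even to an algorithm
designed for the problem at hand, provided that it fails with probability at most
$\delta$ on all problems. For independent $1$-sub-Gaussian rewards,
Theorem~\ref{thm:upper} shows that a modification of UCB($\delta$) attains
\eqref{eq:main}, up to a factor arbitrarily close to one and two additive terms.
The first is of order $\sum_i1/\Delta_i$. The second is of the order of the
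largest single summand of \eqref{eq:lil}. Corollary~\ref{cor:opt} combines the
two theorems.

Formula \eqref{eq:main} has a simple interpretation. A confidence interval that
holds at all times must divide $\delta$ among the scales of the sample size. If
scale $k$ receives the share $\pi_k$, an arm of that scale costs roughly
$(2/\Delta_i)\log(1/(\pi_k\delta))$, and the best choice is $\pi=p$. The
algorithm has to learn $p$ without invalidating its intervals. We achieve this by
letting each arm learn only from the arms that precede it in a fixed order. The
lower bound has to rule out algorithms that know the list of means and count how
many arms of each kind they have found. We handle these by hiding an optimal arm
among many nearly optimal ones.

The closest earlier work concerns the number of samples needed to identify the
best arm. For that problem \citet{CL16} introduced the gap entropy, with weights
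$\Delta_i^{-2}$ where we have $\Delta_i^{-1}$, and conjectured that it describes
the complexity of every instance. For results on the conjecture see
\citet{CLQ17} and the recent paper of \citet{YZZ26}. The idea that an entropy
over scales should appear comes from this line of work, whose bounds are stated
up to constant factors. Our results concern regret, identify the leading
constant, and are attained by an index policy. Confidence levels that depend on
the play counts of other arms were used by \citet{Lat15,Lat18} to reduce the
expected regret at a finite horizon.

\subsection{Notation}

A \emph{problem} has $K\ge2$ arms with means $\mu_1,\dots,\mu_K\in(0,1)$. The
largest mean $\mu_*$ belongs to a single arm $i_*$. The $n$th play of arm $i$
returns $X_{i,n}$. These variables are independent, and
$\E\exp(s(X_{i,n}-\mu_i))\le\exp(s^2/2)$ for all real $s$. The problem is
\emph{Gaussian} if $X_{i,n}\sim\mathcal N(\mu_i,1)$. We write $\bar X_{i,n}$ for
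the average of $X_{i,1},\dots,X_{i,n}$ and $N_{i,t}$ for the number of plays of
arm $i$ in the first $t$ rounds, and we put $N_i=\lim_{t\to\infty}N_{i,t}$. With
$\Delta_i=\mu_*-\mu_i$, the regret is $R(T)=\sum_{i\ne i_*}\Delta_iN_{i,T}$ and
the \emph{total regret} is $R(\infty)=\sup_TR(T)$. Let
$\Dmin=\min_{i\neq i_*}\Delta_i$.

For $k\ge0$ let $B_k=\{i:2^{-k-1}<\Delta_i\le2^{-k}\}$, and define
\[
W_k=\sum_{i\in B_k}\frac1{\Delta_i},\qquad W=\sum_kW_k,\qquad
p_k=\frac{W_k}{W},\qquad H=\sum_{k:\,p_k>0}p_k\log\frac1{p_k}\,.
\]
Thus $\Psi=W(\log(1/\delta)+H)$, and $2^k|B_k|\le W_k\le2^{k+1}|B_k|$.
Throughout, $0<\delta<1$ and $0<\eps\le1/10$. The symbol $C_\eps$ denotes a
constant that depends only on $\eps$ and may change from line to line.

\section{Tail Inequalities with Learned Weights}

Call $q:[1,\infty)\to(0,2]$ a \emph{weight function} if
\[
\int_1^\infty q(x)\,\frac{dx}{x}\le6
\qquad\text{and}\qquad
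|\log q(x)-\log q(y)|\le2\,|\log(x/y)|\quad\text{for all }x,y\ge1 .
\]
Such a function describes how the error probability is divided among sample
sizes. The corresponding confidence width is
\begin{equation}\label{eq:width}
c(n,q)=\frac1{\sqrt n}\left(1+\sqrt{2(1+\eps)\log\frac{64}{\eps\,\delta\,q(n)}}\right).
\end{equation}
The next lemma is an instance of the standard peeling argument; see, for example,
\citet{HRMS21}.

\begin{lem}\label{lem:peel}
Fix an arm $i$ and a weight function $q$. With probability at least $1-\delta/8$,
\begin{equation}\label{eq:peel}
\forall n\ge1,\qquad \bar X_{i,n}+c(n,q)\ge\mu_i+n^{-1/2}.
\end{equation}
\end{lem}

\begin{proof}
Let $S_n=n(\mu_i-\bar X_{i,n})$. For $r\ge0$, let $\bar q_r$ be the supremum of
$q$ on $[(1+\eps)^r,(1+\eps)^{r+1})$ and let
$z_r=\log(64/(\eps\delta\bar q_r))>0$. If \eqref{eq:peel} fails at an $n$ in this
interval, then $S_n>\sqrt{2(1+\eps)^{r+1}z_r}$. By the maximal inequality for
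sub-Gaussian sums, the probability that such an $n$ exists is at most
$e^{-z_r}=\eps\delta\bar q_r/64$. The two properties of $q$ give
\[
\sum_{r\ge0}\bar q_r\le\frac{(1+\eps)^2}{\log(1+\eps)}\int_1^\infty q(x)\,\frac{dx}x\le\frac8\eps\,,
\]
and a union bound completes the proof.
\end{proof}

We now let the weights depend on the data. Fix $g\in(0,1]$, which serves as a
guess of $\Dmin$. The default is $g=1$. Suppose that every arm has been played
by time $t$. Let $P_{i,t}$ be the set $\{1,\dots,i-1\}$ with one of its most
played arms removed, and let $P_{1,t}=\emptyset$. With the convention $0/0=0$,
define
\begin{equation}\label{eq:index}
q_{i,t}(x)=\frac{1}{(1+|\log(g^2x)|)^2}
+\frac{\sum_{j\in P_{i,t}}\min(x,N_{j,t})}{\sum_{j\in P_{i,t}}\sqrt{x\,N_{j,t}}}\,,
\qquad
U_{i,t}=\bar X_{i,N_{i,t}}+c(N_{i,t},q_{i,t}).
\end{equation}
The second term of $q_{i,t}$ is an average of the functions
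$\exp(-\frac12|\log(x/N_{j,t})|)$, with weights proportional to $\sqrt{N_{j,t}}$.
It favours the sample sizes that the earlier arms have needed. The most played
arm is left out because the count of the best arm should tend to infinity.

The two terms of $q_{i,t}$ are at most $1$, and their integrals against $dx/x$
are at most $2$ and $4$. The Lipschitz condition holds for the first term and for
each function in the average, and it is preserved by positive linear
combinations. Hence $q_{i,t}$ is a weight function. The algorithm is shown in
Table~\ref{alg:main}.

\begin{table}[h]
\begin{center}
\framebox{\parbox{12cm}{
\begin{algorithmic}
\STATE \textbf{Input}: $\delta\in(0,1)$, $\eps\in(0,1/10]$, $g\in(0,1]$.
\STATE Play each arm once.
\FOR{$t:=K,K+1,\dots$}
\STATE Compute $U_{1,t},\dots,U_{K,t}$ from \eqref{eq:index}.
\STATE In round $t+1$, play the smallest $i$ that maximizes $U_{i,t}$.
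\ENDFOR
\end{algorithmic}
}}
\end{center}
\caption{UCB with Learned Weights}
\label{alg:main}
\end{table}

Lemma~\ref{lem:peel} cannot be applied to $q_{j,t}$ directly. This function
changes with time, and it depends on the rewards of arm $j$, because they affect
when the other arms are played. However, we only need it at the moment when the
first $j$ indices have all fallen below a given level. At that moment it is
determined by the rewards of the earlier arms. Let $\GG_j$ be the
$\sigma$-algebra generated by all rewards of arms $1,\dots,j$, with $\GG_0$
trivial.

\begin{thm}[Tail inequality at a fixed level]\label{thm:level}
Consider the algorithm of Table~\ref{alg:main}. For every arm $j$ and real number
$u$ there is an event $F_j(u)\in\GG_j$ with
$\PP(F_j(u)\mid\GG_{j-1})\le\delta/8$ such that, outside $F_j(u)$,
\[
\forall t\ge K,\qquad
\max_{l\le j}U_{l,t}<u\quad\Longrightarrow\quad\mu_j+N_{j,t}^{-1/2}<u .
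\]
\end{thm}

\begin{proof}
Let $\cA_j$ be the run of the algorithm on arms $1,\dots,j$ alone, with the same
rewards. A \emph{state} is a vector of play counts, and the first state is
$(1,\dots,1)$. The index of arm $l$ is determined by its own rewards and the
counts of arms $1,\dots,l$. Therefore, whenever a run with more arms plays one of
the first $j$ arms, it plays the arm that $\cA_j$ would play with the same
counts. In such a run the first $j$ counts follow an initial segment of the
states of $\cA_j$, with pauses.

Let $\sigma_j$ be the first state of $\cA_j$ in which all indices are below $u$,
if there is one. Its existence and value are $\GG_j$-measurable. Let $\sigma_0$
be the empty vector. We claim that if $\sigma_j$ exists, then its first $j-1$
coordinates equal $\sigma_{j-1}$. These coordinates form a state of $\cA_{j-1}$
with all indices below $u$. So $\sigma_{j-1}$ exists, and the first $j-1$ counts
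of $\cA_j$ reach it no later than $\cA_j$ reaches $\sigma_j$. Until $\sigma_j$ is
reached, every arm played has index at least $u$. Hence, once the first $j-1$
counts equal $\sigma_{j-1}$, only arm $j$ is played until $\sigma_j$ is reached.
This proves the claim.

If $\sigma_{j-1}$ exists, let $q$ be the weight function of arm $j$ computed from
it by \eqref{eq:index}. Let $F_j(u)$ be the event that $\sigma_{j-1}$ exists and
\eqref{eq:peel} fails for arm $j$ and this $q$. The function $q$ is
$\GG_{j-1}$-measurable and the rewards of arm $j$ are independent of $\GG_{j-1}$.
Lemma~\ref{lem:peel} therefore gives $\PP(F_j(u)\mid\GG_{j-1})\le\delta/8$.

Suppose that $\max_{l\le j}U_{l,t}<u$. Then the first $j$ counts have passed
through $\sigma_j$ by time $t$, so the last coordinate $n$ of $\sigma_j$ is at
most $N_{j,t}$. By the claim, the index of arm $j$ in state $\sigma_j$ is
$\bar X_{j,n}+c(n,q)$. Outside $F_j(u)$ we obtain
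$u>\bar X_{j,n}+c(n,q)\ge\mu_j+n^{-1/2}\ge\mu_j+N_{j,t}^{-1/2}$.
\end{proof}

\begin{cor}[Optimism]\label{cor:optimism}
With probability at least $1-\delta/8$, $\max_iU_{i,t}\ge\mu_*$ for all $t\ge K$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:level} with $j=i_*$ and $u=\mu_*$. The right-hand side of
the implication is then impossible.
\end{proof}

\begin{rem}
The corollary does not say that the index of the best arm stays above $\mu_*$.
That index may be too low while the weights are still being learned. During such
periods another arm has an index of at least $\mu_*$, which is all that the
regret analysis requires.
\end{rem}

\section{Application to the Multi-Armed Bandit Problem}

We use Theorem~\ref{thm:level} twice. For the best arm it gives optimism. For the
other arms it shows that they are played often enough to inform the weights of
their successors.

\begin{thm}\label{thm:upper}
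For every problem and every $\eta\in(0,1)$, with probability at least
$1-\delta-\eta$, the total regret of the algorithm of Table~\ref{alg:main}
satisfies
\[
R(\infty)\le(2+17\eps)\,\Psi
+C_\eps\left(W+\frac1{\Dmin}\log\frac{2+|\log(g/\Dmin)|}{\eta}\right).
\]
In particular, $\PP(R(\infty)<\infty)\ge1-\delta$ for every choice of $g$.
\end{thm}

\begin{proof}
We first define three events. The first is the event of
Corollary~\ref{cor:optimism}.

For a suboptimal arm $i$, let $\tau_i$ be the supremum of the $n$ with
$\bar X_{i,n}>\mu_i+\eps\Delta_i$, or zero if there is none. Ville's inequality
for the supermartingale $\exp(sn(\bar X_{i,n}-\mu_i)-s^2n/2)$ with
$s=\eps\Delta_i$ shows that $\xi_i=\eps^2\Delta_i^2\tau_i/2$ satisfies
$\PP(\xi_i>x)\le e^{-x}$. The $\xi_i$ are independent, so
\[
\E\exp\left(\frac{\Dmin}2\sum_i\frac{\xi_i}{\Delta_i}\right)
\le\prod_i\left(1-\frac{\Dmin}{2\Delta_i}\right)^{-1}\le e^{\Dmin W}.
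\]
Hence the second event,
\begin{equation}\label{eq:tau}
\sum_i\Delta_i\tau_i\le\frac4{\eps^2}\left(W+\frac{\log(1/\eta)}{\Dmin}\right),
\end{equation}
has probability at least $1-\eta$.

For $i\in B_k$ let $m_i=|\{j\in B_k:j\le i\}|$. For integers $a\ge0$ define the
levels $u_{k,a}=\mu_*+(2^{a+1}-1)2^{-k}$. If $m_i\ge5$, let $E_{i,a}$ be the
event that $F_j(u_{k,a})$ occurs for more than half of the arms $j\in B_k$ with
$j<i$. If $m_i\le4$, let $E_{i,a}$ be the whole sample space. Let $k_*$ be the
largest $k$ with $B_k\ne\emptyset$, and put
\[
b_k=\log(2+|\log(2^kg)|),\qquad
b=\sum_{k=0}^{k_*}2^{k+1}b_k,\qquad
Y_i=\frac{b_k}{\Delta_i}\sum_{a\ge0}4^{-a}\one\{E_{i,a}\}\quad(i\in B_k).
\]
The arms with $m_i\le4$ contribute at most $16b/3$ to $\sum_iY_i$. By successive
conditioning, the events $F_j(u_{k,a})$ of $r$ given arms all occur with
probability at most $(\delta/8)^r$. Thus, if $s=m_i-1\ge4$,
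\[
\PP(E_{i,a})\le2^s(\delta/8)^{s/2}\le\delta\,2^{-s/2}.
\]
The arms with $m_i\ge5$ therefore contribute at most
$\frac43\delta b\sum_{s\ge4}2^{-s/2}\le1.2\,\delta b$ in expectation. By Markov's
inequality, $\sum_iY_i\le8b$ with probability at least $1-\delta/2$. This is the
third event. Since $b_k\le b_{k_*}+k_*-k$, we have $b\le4(b_{k_*}+1)/\Dmin$. Also
$b_{k_*}\le1+\log(2+|\log(g/\Dmin)|)$ and $1/\Dmin\le W$. So on the third event
\begin{equation}\label{eq:Y}
\sum_iY_i\le64W+\frac{32}{\Dmin}\log(2+|\log(g/\Dmin)|).
\end{equation}

Assume from now on that all three events occur. Fix $T\ge K$ and let
$\rho=\max(1,R(T)/W)$. We claim that for every $i\in B_k$,
\begin{equation}\label{eq:arm}
\Delta_iN_{i,T}\le\Delta_i\tau_i+\frac{C_\eps}{\Delta_i}
+\frac{\beta}{\Delta_i}\left(\log\frac{W}{\delta\,m_i2^k}+\frac12\log\rho\right)+2\beta Y_i,
\qquad\text{where }\beta=\frac{2(1+\eps)^2}{(1-\eps)^3}\le4 .
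\end{equation}
All terms on the right are nonnegative, because $W\ge m_i2^k$. Let $n=N_{i,T}-1$.
If $n\le\tau_i$ or $n<\Delta_i^{-2}$, then \eqref{eq:arm} is immediate. Assume
that neither holds.

Let $t+1\le T$ be the last round up to $T$ in which arm $i$ is played. Then
$t\ge K$, $N_{i,t}=n$, and $U_{i,t}=\max_lU_{l,t}\ge\mu_*$. Let $a\ge0$ be the
smallest integer with $U_{i,t}<u_{k,a}$. Then
\[
U_{i,t}\ge\mu_*+(2^a-1)2^{-k}\ge\mu_i+2^a\Delta_i .
\]
As $n>\tau_i$, it follows that $c(n,q_{i,t})\ge(1-\eps)2^a\Delta_i$. Put
$y=4^an\Delta_i^2\ge1$ and $q=q_{i,t}(n)$. Squaring \eqref{eq:width} and using
$(1+\sqrt z)^2\le(1+\eps)z+1+1/\eps$, we get
\begin{equation}\label{eq:y}
y\le(1-\eps)\,\beta\log\frac1{\delta q}+C_\eps .
\end{equation}

Next we bound $q$ from below. Since $1\le n\Delta_i^2\le y$,
\[
1+|\log(g^2n)|\le1+2|\log(g/\Delta_i)|+\log y\le2e^{b_k}y .
\]
The first term of \eqref{eq:index} thus gives $1/q\le4e^{2b_k}y^2$.

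If $E_{i,a}$ does not occur, we use the second term instead. All indices at time
$t$ are below $u_{k,a}$. By Theorem~\ref{thm:level}, at least half of the arms
$j\in B_k$ with $j<i$ satisfy
\[
N_{j,t}^{-1/2}<u_{k,a}-\mu_j\le2^{a+1-k}\le2^{a+2}\Delta_i,
\qquad\text{and hence}\qquad \min(n,N_{j,t})\ge\frac{n}{16y}\,.
\]
At least $(m_i-1)/2-1\ge m_i/5$ of these arms lie in $P_{i,t}$. For the
denominator, note that if $i_*\in P_{i,t}$, then the removed arm is suboptimal
and has been played at least as often as $i_*$. By the Cauchy--Schwarz
inequality,
\[
\sum_{j\in P_{i,t}}\sqrt{N_{j,t}}\le\sum_{j\ne i_*}\sqrt{N_{j,T}}\le\sqrt{W R(T)}\le W\sqrt\rho .
\]
With $\sqrt n\ge2^k$, this yields $q\ge m_i2^k/(80\,yW\sqrt\rho)$. So, whether or
not $E_{i,a}$ occurs,
\[
\log\frac1q\le\log\frac{W}{m_i2^k}+\frac12\log\rho+2b_k\one\{E_{i,a}\}+2\log y+\log80 .
\]
Substituting this in \eqref{eq:y} and using $8\log y\le\eps y+C_\eps$ gives
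\[
y\le\beta\left(\log\frac{W}{\delta\,m_i2^k}+\frac12\log\rho+2b_k\one\{E_{i,a}\}\right)+C_\eps .
\]
Since $\Delta_iN_{i,T}=\Delta_i+4^{-a}y/\Delta_i$, the claim \eqref{eq:arm}
follows.

It remains to sum over the arms. Using $\sum_{m=1}^M\log(M/m)\le M$,
\[
\sum_{i\in B_k}\frac1{\Delta_i}\log\frac{W}{m_i2^k}
\le W_k\log\frac1{p_k}+2^{k+1}\sum_{m=1}^{|B_k|}\log\frac{2|B_k|}{m}
\le W_k\log\frac1{p_k}+4W_k .
\]
Together with \eqref{eq:tau}, \eqref{eq:Y} and \eqref{eq:arm}, this shows that
\[
R(T)\le\beta\Psi+2W\log\rho+C_\eps\left(W+\frac1{\Dmin}\log\frac{2+|\log(g/\Dmin)|}{\eta}\right).
\]
Finally, $2W\log\rho\le\eps R(T)+C_\eps W$, and $\beta/(1-\eps)\le2+17\eps$ for
$\eps\le1/10$. The stated bound therefore holds for $R(T)$, for every $T$. The
last assertion follows by letting $\eta\to0$.
\end{proof}

\begin{rem}
Take $g=1$ and $\eta=\delta\le1/4$. Gibbs' inequality gives
$H\le\sum_kp_k\log(2(k+1)^2)$, so the theorem recovers \eqref{eq:lil}. It can be
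much stronger. If all gaps equal $\Delta$, then $H=0$ and the bound is of order
$(K\log(1/\delta)+\log\log(e/\Delta))/\Delta$. The iterated logarithm is paid
once, whereas \eqref{eq:lil} pays it for every arm. Our proof does use the
independence of the rewards, while \eqref{eq:aps} also holds for martingale
noise.
\end{rem}

\section{Lower Bounds}

In this section all problems are Gaussian and algorithms may be randomized. An
algorithm for $K$ arms is \emph{$\delta$-sound} if, on every Gaussian problem
with $K$ arms, it plays the best arm infinitely often with probability at least
$1-\delta$. Every algorithm that has sublinear regret with probability $1-\delta$
on all these problems is $\delta$-sound. This includes UCB($\delta$) and the
algorithm of Table~\ref{alg:main}.

\subsection{Problem Dependent Bound}

We present the arms to the algorithm under a uniformly random permutation of
their labels. The symbols $\mu_i$, $\Delta_i$ and $N_i$ continue to refer to arm
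$i$, whatever its label. The algorithm may depend on the list of means.

\begin{thm}\label{thm:lower}
For every $\eps\in(0,1/10]$ there is a $\delta_\eps>0$ with the following
property. For every $\delta\le\delta_\eps$, every $K$, every Gaussian problem
with $K$ randomly labelled arms, and every $\delta$-sound algorithm,
\[
\PP\big(R(\infty)\ge(2-10\eps)\,\Psi\big)\ge1-\eps .
\]
\end{thm}

We need two lemmas. For a suboptimal arm $i$, let $\QQ_i$ be the law of the
experiment when $\mu_i$ is replaced by $\mu_*$. The first lemma is the usual
change of measure, in the manner of \citet{LR85}.

\begin{lem}\label{lem:change}
Let the algorithm be $\delta$-sound and let $i$ be a suboptimal arm. For fixed or
random labels, the following hold.
\begin{enumerate}
\item[(a)] $\QQ_i(N_i<\infty)\le\delta$.
\item[(b)] $\PP(N_i\Delta_i^2\le\delta^2)\le2\delta$.
\item[(c)] Let $\lambda>0$, and let $E$ be an event determined by
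$(N_1,\dots,N_K)$ on which $N_i\Delta_i^2\le2(1-2\eps)\lambda$. Then
$\PP(E)\le e^{(1-\eps)\lambda}\,\QQ_i(E)+e^{-\eps^2\lambda/4}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $n$ be an integer. An event that is determined by the final counts and
contained in $\{N_i\le n\}$ depends on the rewards of arm $i$ only through the
first $n$ of them. By Pinsker's inequality, shifting $\mu_i$ by $\gamma>0$
changes its probability by at most $\gamma\sqrt n/2$.

If $\mu_i$ is replaced by $\mu_*+\gamma<1$, then arm $i$ is the unique best arm,
and $\{N_i\le n\}$ has probability at most $\delta$. Letting $\gamma\to0$ and
then $n\to\infty$ proves (a). Taking $n=\lfloor\delta^2/\Delta_i^2\rfloor$ and
shifting by $\Delta_i$ proves (b).

For (c), take $n=\lfloor2(1-2\eps)\lambda/\Delta_i^2\rfloor$. Let $Z$ be the
log-likelihood ratio of $\PP$ to $\QQ_i$ for the first $n$ rewards of arm $i$.
Under $\PP$ it is Gaussian, with mean $n\Delta_i^2/2\le(1-2\eps)\lambda$ and
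variance $n\Delta_i^2\le2\lambda$. Hence
$\PP(Z>(1-\eps)\lambda)\le e^{-\eps^2\lambda/4}$, while
$\PP(E,\,Z\le(1-\eps)\lambda)\le e^{(1-\eps)\lambda}\QQ_i(E)$.
\end{proof}

Part (a) allows an error of $\delta$ under each $\QQ_i$ separately. To obtain the
entropy we must show that the different scales share one allowance. We do this
with \emph{decoys}, which are arms of the given problem whose gaps are too small
to be seen at the scale of arm $i$. The next lemma says that an algorithm is
unlikely to abandon an optimal arm at some scale unless it also abandons a
comparable fraction of the decoys there. The device of giving several randomly
labelled arms identically distributed initial rewards is in the spirit of
\citet{SJR17}.

\begin{lem}[Decoys]\label{lem:decoy}
Let the labels be uniformly random. Let $J$ be a set of $M$ suboptimal arms with
gaps at most $\gamma$, and let $i\notin J$ be another suboptimal arm. Let $n\ge1$
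be an integer, let $I\subseteq[0,n]$, and put $D=|\{j\in J:N_j\in I\}|$. Then,
for every algorithm and every $y\ge0$,
\[
\QQ_i(N_i\in I,\ D\le y)\le\frac{y+1}{M+1}+\gamma\sqrt{Mn}\,.
\]
\end{lem}

\begin{proof}
Obtain $\QQ'$ from $\QQ_i$ by changing the mean of the first $n$ rewards of every
arm of $J$ to $\mu_*$. By Pinsker's inequality, the total variation distance
between the two laws is at most $\gamma\sqrt{Mn}$. It suffices to bound the
probability under $\QQ'$ by $(y+1)/(M+1)$.

Let $J'=J\cup\{i\}$, and let $V_0$ be the set of labels of these arms. Condition
on the internal randomness of the algorithm and on the labels and rewards of the
arms outside $J'$. Condition also on the first $n$ rewards of each \emph{label}
in $V_0$, and on the later rewards of each \emph{arm} in $J'$. Under $\QQ'$ the
initial blocks of $n$ rewards of the arms in $J'$ are independent and identically
distributed. The matching between $V_0$ and $J'$ is therefore still uniform, and
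we may generate it as the run proceeds. When a label of $V_0$ is played for the
$(n+1)$st time, we draw its arm uniformly from the arms of $J'$ not yet drawn.
The labels that are never played so often are matched uniformly with the
remaining arms after the run.

Let $V_t$ be the set of labels still unmatched after round $t$. Let
$Z_t=1/|V_t|$ if arm $i$ has not been drawn by then, and $Z_t=0$ otherwise.
Suppose that $Z_t=1/v$ and that a draw is made in the next round. If $v\ge2$,
then $Z_{t+1}$ equals $1/(v-1)$ with probability $(v-1)/v$ and is zero otherwise.
If $v=1$, then $Z_{t+1}=0$. So $(Z_t)$ is a nonnegative supermartingale. It is
eventually constant, and its limit satisfies $\E Z_\infty\le Z_0=1/(M+1)$.

Let $S$ be the set of labels in $V_0$ whose final count lies in $I$. All of them
are unmatched at the end of the run. Given the run and the draws, the label of
arm $i$ thus lies in $S$ with probability $|S|Z_\infty$. If it does, then
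$|S|=D+1$. Hence
\[
\QQ'(N_i\in I,\ D\le y)=\E\big[\one\{|S|\le y+1\}\,|S|\,Z_\infty\big]\le\frac{y+1}{M+1}\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $L=\log(1/\delta)$, and let $\lambda_k=\log(1/(\delta p_k))$ for each
nonempty $B_k$. Then $\Psi=\sum_k\sum_{i\in B_k}\lambda_k/\Delta_i$. We assume
that $L$ is large. Below, $o(1)$ denotes a quantity that depends only on $\eps$
and $\delta$ and tends to zero with $\delta$.

Call an arm $i\in B_k$ \emph{short} if $N_i\Delta_i^2\le2(1-4\eps)\lambda_k$, and
let
\[
A=\sum_k\sum_{i\in B_k}\frac{\lambda_k}{\Delta_i}\,\one\{i\text{ is short}\}.
\]
The arms that are not short give $R(\infty)\ge2(1-4\eps)(\Psi-A)$. We will show
that $\E A\le o(1)\Psi$. Then, for small $\delta$, Markov's inequality gives
$A\le\eps\Psi$ with probability at least $1-\eps$, which proves the theorem.

Suppose first that $\lambda_k\le(1+2\eps)L$. Then
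$(1-4\eps)\lambda_k\le(1-2\eps)L$. By Lemma~\ref{lem:change}(a) and (c) with
$\lambda=L$, each arm of $B_k$ is short with probability at most
$\delta^\eps+\delta^{\eps^2/4}$. These groups contribute at most $o(1)\Psi$ to
$\E A$. By Lemma~\ref{lem:change}(b), the events $\{N_i\Delta_i^2\le\delta^2\}$
contribute at most $2\delta\Psi$. For the arms of the other groups it remains to
consider the events
\[
G_i=\{i\text{ is short and }N_i\Delta_i^2>\delta^2\}.
\]

Fix an integer $\lambda>(1+2\eps)L$. Let $k_1>k_2>\cdots$ be the scales with
$\lambda-1<\lambda_k\le\lambda$, and let $p=e^{-\lambda}/\delta$. For all $r$,
\begin{equation}\label{eq:p}
p\le p_{k_r}\le ep\qquad\text{and}\qquad p\le e^{-\eps\lambda}.
\end{equation}
We claim that
\begin{equation}\label{eq:class}
\frac1W\sum_r\sum_{i\in B_{k_r}}\frac{\PP(G_i)}{\Delta_i}\le50\,\lambda\,e^{-\eps^2\lambda/4}.
\end{equation}
By \eqref{eq:p}, the terms with $r\le6\lambda$ contribute at most
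$6e\lambda e^{-\eps\lambda}$. If there are no other terms, the claim follows.
Assume that there are.

These groups have nearly equal weights, so their sizes grow geometrically with
$r$:
\[
|B_{k_r}|\ge2^{-k_r-1}W_{k_r}\ge\frac{2^{-k_r-1}W_{k_1}}{e}\ge\frac{2^{k_1-k_r}}{2e}\ge\frac{2^r}{4e}\,.
\]
Since $\lambda$ is large, we can choose a set $J\subseteq B_{k_{2\lambda}}$ of
$M=\lceil e^\lambda\rceil$ decoys. Their gaps are at most
$\gamma=2^{-k_{2\lambda}}$. For $k=k_r$ with $r>6\lambda$, define
\[
n_k=8\lambda4^k,\qquad I_k=(\delta^24^k,\,n_k],\qquad D_k=|\{j\in J:N_j\in I_k\}|.
\]
For $i\in B_k$, the event $G_i$ implies $N_i\in I_k$. Moreover
$2^k\gamma\le2^{-4\lambda}$, so
\begin{equation}\label{eq:close}
\gamma^2Mn_k\le16\lambda e^\lambda\,256^{-\lambda}\le e^{-2\lambda}\le\delta^2 .
\end{equation}

We first show that few decoys are abandoned. If $j\in J$ and $N_j$ lies in one of
the intervals $I_k$, then $N_j\Delta_j^2\le\delta^2$ by \eqref{eq:close}. By
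Lemma~\ref{lem:change}(b), this has probability at most $2\delta$. Any number
lies in at most $1+\log_4(8\lambda/\delta^2)\le2\lambda$ of the intervals.
Therefore
\begin{equation}\label{eq:budget}
\sum_{r>6\lambda}\E D_{k_r}\le2\lambda\cdot M\cdot2\delta\le\frac{8\lambda}{p}\,.
\end{equation}

Now let $y=e^{\eps\lambda/2}$ and $i\in B_k$. Lemma~\ref{lem:decoy} and
\eqref{eq:close} give $\QQ_i(G_i,\,D_k\le y)\le3ye^{-\lambda}$. On $G_i$ we have
$N_i\Delta_i^2\le2(1-2\eps)\lambda$, so Lemma~\ref{lem:change}(c) gives
\[
\PP(G_i,\,D_k\le y)\le3e^{-\eps\lambda/2}+e^{-\eps^2\lambda/4}\le4e^{-\eps^2\lambda/4}.
\]
By Markov's inequality, $\PP(G_i)\le4e^{-\eps^2\lambda/4}+\E D_k/y$. In view of
\eqref{eq:p} and \eqref{eq:budget}, the terms of \eqref{eq:class} with
$r>6\lambda$ contribute at most
\[
\sum_{r>6\lambda}p_{k_r}\left(4e^{-\eps^2\lambda/4}+\frac{\E D_{k_r}}{y}\right)
\le4e^{-\eps^2\lambda/4}+8e\lambda\,e^{-\eps\lambda/2}.
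\]
Since $6e+4+8e<50$, this proves \eqref{eq:class}.

Multiply \eqref{eq:class} by $\lambda W$ and sum over the integers
$\lambda>(1+2\eps)L$. The remaining contribution to $\E A$ is at most
\[
50\,W\sum_{\lambda>L}\lambda^2e^{-\eps^2\lambda/4}=o(1)W\le o(1)\Psi.\qedhere
\]
\end{proof}

\subsection{The Optimal Total Regret}

Fix a Gaussian problem. For $\alpha\in[\delta,1)$, let $R^*_\alpha$ be the
infimum of the numbers $r$ for which some $\delta$-sound algorithm has
$\PP(R(\infty)\le r)\ge1-\alpha$ under every labelling of the arms. Thus
$R^*_{1/2}$ is the best median, and $R^*_\delta$ is the best bound of the same
kind as \eqref{eq:aps}.

\begin{cor}\label{cor:opt}
As $\delta\to0$, uniformly over $K$ and over Gaussian problems,
\[
R^*_{1/2}=(2+o(1))\,\Psi\qquad\text{and}\qquad R^*_\delta=\Theta(\Psi).
\]
If also $W\Dmin\to\infty$, then $R^*_\delta=(2+o(1))\,\Psi$.
\end{cor}

\begin{proof}
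A guarantee for every labelling is also a guarantee for a random labelling. So
Theorem~\ref{thm:lower} gives $R^*_\delta\ge R^*_{1/2}\ge(2-10\eps)\Psi$ for
small $\delta$. For the upper bounds, use Theorem~\ref{thm:upper} with $g=\Dmin$,
and recall that $1/\Dmin\le W\le\Psi/\log(1/\delta)$. With $\eta=1/4$ and
$\delta\le1/4$ we get $R^*_{1/2}/\Psi\le2+17\eps+C_\eps/\log(1/\delta)$. Running
the algorithm with $\delta/2$ and taking $\eta=\delta/2$, we get
\[
\frac{R^*_\delta}{\Psi}\le2+17\eps+C_\eps\left(\frac1{\log(1/\delta)}+\frac1{W\Dmin}\right).
\]
Since $\eps$ is arbitrary, all the assertions follow.
\end{proof}

\begin{rem}
On problems with $W\Dmin\ge\log(2+\log(1/\Dmin))$, the same upper bounds hold
with $g=1$, that is, with no information about the gaps. The corollary does not
determine the constant in $R^*_\delta$ when $W\Dmin$ stays bounded.
\end{rem}

\begin{rem}
Take $2^{m-k}$ arms with gap $2^{-k}$ for each $k=1,\dots,m$. Then $K=2^m$,
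$W=K\log_2K$ and $H=\log\log_2K$, so
\[
2\Psi=\sum_i\frac2{\Delta_i}\log\frac{\log_2K}{\delta}\,.
\]
Hence no bound of the form $C\sum_i\Delta_i^{-1}\log(1/\delta)$, with a universal
$C$, can replace \eqref{eq:aps}. This example has nearly the largest possible
entropy. In any problem, if $k$ has distribution $(p_k)$ and $k_*$ is the finest
scale present, then $\PP(k_*-k\ge x)\le2K2^{-x}$. So $k_*-k$ has mean at most
$3+\log_2K$. A distribution on the nonnegative integers with mean $a$ has entropy
at most $1+\log(1+a)$, and therefore $H\le1+\log(4+\log_2K)$.
\end{rem}

\subsection{The Iterated Logarithm}

For fixed $g$, Theorem~\ref{thm:upper} contains a term of order
$\Dmin^{-1}\log\log(1/\Dmin)$. No single algorithm can avoid this term on all
problems. The phenomenon was discovered by \citet{Far64} for sequential tests. We
include the short argument for our setting, in which the algorithm never has to
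stop.

\begin{prop}
Fix a $\delta$-sound algorithm for two arms. For $k\ge2$, let $\PP_k$ be its law
on the Gaussian problem with means $1/2$ and $1/2-2^{-k}$. Then
\[
\liminf_{k\to\infty}\ \PP_k\big(R(\infty)\le2(1-2\eps)\,2^k\log k\big)\le2\delta .
\]
\end{prop}

\begin{proof}
Let $I_k=(\delta^24^k,\ 2(1-2\eps)4^k\log k]$. By Lemma~\ref{lem:change}(b), it
suffices to show that $\liminf_k\PP_k(N_2\in I_k)=0$. The law $\QQ_2$, under
which both means are $1/2$, is the same for all $k$. Any number lies in
$O(\log\log m)$ of the intervals $I_2,\dots,I_m$, with a constant that depends on
$\delta$. Lemma~\ref{lem:change}(c) with $\lambda=\log k$ therefore gives
\[
\sum_{k=2}^m\PP_k(N_2\in I_k)
\le m^{1-\eps}\sum_{k=2}^m\QQ_2(N_2\in I_k)+\sum_{k=2}^mk^{-\eps^2/4}=o(m).\qedhere
\]
\end{proof}

\begin{rem}
In these problems $\Psi=2^k\log(1/\delta)$. So for fixed $\delta<1/3$, no single
algorithm has total regret $O(\Psi)$ with probability $1-\delta$ on all of them.
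By Theorem~\ref{thm:upper}, the extra cost that is already present with two arms
suffices, up to a constant factor, for any number of arms.
\end{rem}

\end{document}
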